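# Sparse Recovery Limits of Compressed Sensing Matrices via Singular Linear Spaces over Finite Fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** The spark of a sensing matrix decides which sparse signals are determined by their measurements. Liu and Jie built sensing matrices of coherence $q^{-d}$ from singular linear spaces over $\mathbb F_q$. In the basic case of their construction the spark is only $2q^d$. In this paper we study the inclusion matrix of subspaces of type $(d,0)$ in subspaces of type $(n,0)$ of $\mathbb F_q^{(n+l)}$, where $1\le d<n\le l$. It has the same density as their matrix and, within a factor of 4, the same size. We prove that its spark is $(2+O(q^{-1/2}))^{\lceil (d+1)/2\rceil}q^{d(d+1)/2}$ as $q\to\infty$, uniformly in $d,n,l$. This also determines asymptotically, for large $q$, the minimum support of an eigenfunction for the least eigenvalue of a bilinear forms graph. For every fixed $q$, we show that this minimum exceeds the weight distribution bound by a factor exponential in the diameter.

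**Key–Words:** Compressed sensing matrices, Singular linear spaces, Spark, Bilinear forms graph, Minimum support.

## 1 Introduction

Compressed sensing acquires a signal $x\in\mathbb R^t$ through $s<t$ linear measurements $y=\Phi x$. When $x$ is $k$-sparse, that is, has at most $k$ nonzero entries, one tries to reconstruct it by solving
$$\min_{x\in\mathbb R^t}\|x\|_0\quad\text{s.t.}\quad \Phi x=y.\tag{1}$$
A single parameter governs the success of (1).

**Definition 1.** [2] *The spark of $\Phi$ is the smallest number of linearly dependent columns of $\Phi$.*

Problem (1) recovers every $k$-sparse signal uniquely if and only if $2k<\operatorname{spark}(\Phi)$. Beyond this point no algorithm recovers all of them. The spark is hard to compute, so deterministic matrices are usually judged by their coherence.

**Definition 2.** *If $\Phi$ has columns $u_1,\dots,u_t$, its coherence is $\mu(\Phi)=\max_{i\ne j}|\langle u_i,u_j\rangle|/(\|u_i\|_2\|u_j\|_2)$.*

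**Lemma 3.** [3, Theorem 1] *A binary matrix with constant column weight and coherence $\mu>0$ has spark at least $2/\mu$.*

Binary matrices of small coherence have been obtained from polynomials [4], finite geometries [3], semilattices [5] and orthogonal spaces [6]. Liu and Jie [1] used inclusion between subspaces of a singular linear space and obtained coherence $q^{-d}$. How much more can an inclusion matrix of the same size and density recover?

We answer this question for the inclusion matrix of the attenuated space, a poset studied since Delsarte [7]. We show that its spark is a number $\sigma_q(r)$ that depends only on $q$ and $r=d+1$. This number is also the minimum support of an eigenfunction for the least eigenvalue of a bilinear forms graph of diameter $r$ (see the survey [8]).

The weight distribution bound of Krotov, Mogilnykh and Potapov [9] gives
$$\sigma_q(r)\ge w_q(r):=\prod_{i=0}^{r-1}(1+q^i)=(2+O(1/q))\,q^{r(r-1)/2}.$$
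In Grassmann graphs the same bound is attained [9, 10]. The work closest to ours is that of Sotnikova [11]. She proved that $\sigma_q(2)=w_q(2)$ for prime $q$, and that $\sigma_q(r)>w_q(r)$ for $r\ge3$. For diameter two and general $q$, see [12, 13]. To our knowledge, the size of the gap for $r\ge3$ was unknown.

In this paper we prove that
$$\sigma_q(r)=\bigl(2+O(q^{-1/2})\bigr)^{\lceil r/2\rceil}q^{r(r-1)/2}\qquad(q\to\infty),$$
with an absolute implied constant. We also prove that $\sigma_q(r)/w_q(r)$ grows exponentially in $r$ for every fixed $q$. The main step is a gap theorem (Lemma 13): a linear dependence among the columns either covers almost twice as many points as it must, or lies on a quadric. The proof borrows Wolff's hairbrush argument [14], and the interpolation and gluing ideas of low-degree testing [15, 16].

## 2 Singular linear spaces

In this section we translate inclusion of subspaces into Fourier analysis. Write the singular linear space as $\mathbb F_q^{(n+l)}=X\oplus E$, where $\dim X=n$ and $\dim E=l$. An $m$-dimensional subspace $P$ has type $(m,h)$ if $\dim(P\cap E)=h$ (see [17]). The subspaces of type $(m,0)$ are exactly the graphs of the linear maps from $m$-dimensional subspaces of $X$ to $E$.

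Let $X,Y$ be finite-dimensional spaces over $\mathbb F_q$, and fix a nontrivial additive character $\chi$. For $f:\operatorname{Hom}(X,Y)\to\mathbb R$, put
$$\hat f(\xi)=\sum_A f(A)\chi(\operatorname{tr}\xi A),\qquad \xi\in\operatorname{Hom}(Y,X).$$

**Lemma 4.** *Let $0\le d\le\dim X$. The sum of $f$ over $\{A:A|_{X'}=A'\}$ is zero for every $d$-dimensional $X'\subseteq X$ and every $A'\in\operatorname{Hom}(X',Y)$ if and only if $\hat f(\xi)=0$ whenever $\operatorname{rank}\xi\le d$.*

**Proof.** For fixed $X'$ these sums form a function of $A'$. Its Fourier transform is the restriction of $\hat f$ to $\operatorname{Hom}(Y,X')$. □

**Definition 5.** *Let $\dim X=\dim Y=r$. A real function $f$ on $\operatorname{Hom}(X,Y)$ is null if $\hat f$ vanishes on all noninvertible maps. Denote by $\sigma(r)=\sigma_q(r)$ the least support size of a nonzero null function.*

Clearly $\sigma(0)=1$ and $\sigma(1)=2$. Moreover,
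$$\sigma(2)\le2(q+1).\tag{2}$$
To see this, take $X=Y=\mathbb F_{q^2}$. Put $f=1$ on the maps $x\mapsto cx$ and $f=-1$ on the maps $x\mapsto cx^q$, where $c^{q+1}=1$. Each of the two families sends a given $x\neq0$ once to every element of the same norm, so $f$ is null by Lemma 4.

**Lemma 6.** *(i) If $f$ is null, $\dim X=r\geq1$ and $x\ne0$, then every nonempty set $\{A\in\operatorname{supp}f:Ax=y\}$ has at least $\sigma(r-1)$ elements.*

*(ii) Let $0\le d<\min(\dim X,\dim Y)$. The least support size of a nonzero real $f$ such that $\hat f$ vanishes on all maps of rank at most $d$ is $\sigma(d+1)$.*

**Proof.** Let $f$ be as in (ii). Choose $\xi$ of least rank $j$ with $\hat f(\xi)\ne0$, so that $d<j\le\dim X$. Sum $f$ over the fibres of the natural map to $\operatorname{Hom}(\operatorname{im}\xi,Y/\ker\xi)$. The result is nonzero, and it is null by the minimality of $j$. Hence
$$|\operatorname{supp}f|\ge\sigma(j).\tag{3}$$

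In (i) we may assume $r\ge2$. The set $\{A:Ax=y\}$ is a coset of $\operatorname{Hom}(X/\langle x\rangle,Y)$. On this coset $f$ satisfies the condition of Lemma 4 with $d=r-2$. So (3) applies, necessarily with $j=r-1$. This proves (i).

By (i), $\sigma$ is nondecreasing, so (3) gives the lower bound in (ii). For the upper bound, take $X_1\subseteq X$ of codimension $d+1$ and $Y_1\subseteq Y$ of dimension $d+1$. Extend a null function on $\operatorname{Hom}(X/X_1,Y_1)$ by zero. Its transform can be nonzero at $\xi$ only if $\xi$ induces an isomorphism $Y_1\to X/X_1$. □

**Lemma 7.** *Let $\dim X=\dim Y=r$, and let $X_0\subseteq X$ and $Y_0\subseteq Y$ have codimension $a$. The least support size of a nonzero null function supported on $\mathcal T=\{A:AX_0\subseteq Y_0\}$ is $q^{a(r-a)}\sigma(a)\sigma(r-a)$.*

**Proof.** Each $A\in\mathcal T$ induces maps $A':X/X_0\to Y/Y_0$ and $A'':X_0\to Y_0$. The kernel of $A\mapsto(A',A'')$ is $\mathcal N=\operatorname{Hom}(X/X_0,Y_0)$, which has $q^{a(r-a)}$ elements. Under the trace pairing,
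$$\mathcal T^\perp=\operatorname{Hom}(Y/Y_0,X_0),\qquad \mathcal N^\perp=\{\xi:\xi Y_0\subseteq X_0\}.$$

Let $f$ be null and supported on $\mathcal T$, and let $\hat f(\xi)\ne0$. Since $\hat f$ is constant on $\xi+\mathcal T^\perp$, every map in this coset is invertible. If $y\notin Y_0$ and $\xi y\in X_0$, some map in the coset kills $y$. Hence $\xi^{-1}X_0\subseteq Y_0$, and equality holds by dimension. Thus $\hat f$ is supported on $\mathcal N^\perp$, which means that $f(A)=g(A',A'')$ on $\mathcal T$ for some function $g$.

For any $f$ of this form, $\hat f$ vanishes outside $\mathcal N^\perp$. On $\mathcal N^\perp$ it equals $|\mathcal N|\hat g(\xi',\xi'')$, where $\xi',\xi''$ are the diagonal blocks of $\xi$. So $f$ is null exactly when $g$ is null in each variable separately. A nonzero $g$ of this kind has at least $\sigma(a)\sigma(r-a)$ nonzero values, and a product of two minimum null functions attains this number. □

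## 3 Balanced families

For $y\in Y$ and $\varphi\in X^*$, let $y\otimes\varphi$ be the map $x\mapsto\varphi(x)y$. Put $V=X\oplus Y$ and $m=\dim Y\ge1$.

**Definition 8.** *A nonempty set $\mathcal S\subseteq\operatorname{Hom}(X,Y)$, whose members carry signs, is balanced if every coset $A+y\otimes X^*$ with $A\in\mathcal S$ and $y\ne0$ contains members of both signs. Let $Z=Z(\mathcal S)\subseteq V$ be the union of the graphs of the members. Define $\rho=\rho(\mathcal S)$ by*
$$|Z|=|X|\Bigl(1+\rho\,\frac{q^m-1}{q}\Bigr).\tag{4}$$

The support of a nonzero null function $f$ is balanced. Indeed, the annihilator of $y\otimes X^*$ consists of maps that kill $y$, so $f$ sums to zero on each coset.

Translating $\mathcal S$ changes $Z$ by a linear automorphism of $V$. We may therefore take any member as the *centre* and assume that it is $0$. For each $y\ne0$, choose a member $y\otimes\varphi_y$ of sign opposite to that of $0$, with $\varphi_{cy}=c^{-1}\varphi_y$. Then $\varphi_y\ne0$, and $Z$ contains
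$$Z_0=\{(x,0):x\in X\}\cup\{(x,y):y\neq0,\ \varphi_y(x)=1\}.$$
Hence $\rho\ge1$, with equality exactly when $Z=Z_0$.

For a subspace $Y'\ne0$ of $Y$, the family $\mathcal S_{Y'}=\mathcal S\cap\operatorname{Hom}(X,Y')$ is balanced in $\operatorname{Hom}(X,Y')$. By (4), $\rho$ is the average over $y\ne0$ of $q\,|\{x:(x,y)\in Z\}|/|X|$. Averaging over the subspaces $Y'$ of a fixed dimension therefore gives
$$\mathbb E\,\rho(\mathcal S_{Y'})\le\rho(\mathcal S).\tag{5}$$

**Lemma 9.** *If $f\neq0$ is null and $\dim X=r\ge1$, then*
$$|\operatorname{supp}f|\ge\bigl(1+\rho(\operatorname{supp}f)\,q^{r-1}\bigr)\sigma(r-1).$$

**Proof.** Put $S_x=\{Ax:A\in\operatorname{supp}f\}$. By (4), the average of $|S_x|$ over $x\ne0$ is $1+\rho q^{r-1}$. Now apply Lemma 6(i). □

In particular $\sigma(r)\ge w_q(r)$, and $\sigma(2)=2(q+1)$ by (2).

**Lemma 10.** *For every $q$, a balanced family with $m\ge3$ has $\rho\ge1+q^{-6}$.*

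**Proof.** By (5) we may assume $m=3$. Suppose that $Z\ne Z_0$. Then there are $A\in\mathcal S$ and $x\in X$ with $y=Ax\ne0$ and $\varphi_y(x)\ne1$. At least $q^{-4}|X|$ vectors $x'$ satisfy $Ax'=y$ and $\varphi_y(x')=\varphi_y(x)$. Each gives a point of $Z\setminus Z_0$, so $\rho\geq1+q^{-6}$ by (4).

It remains to exclude $\rho=1$. In that case $Z=Z_0$ for every choice of centre.

Let $q\ge3$. Then no set $S_x=\{Ax:A\in\mathcal S\}$ contains three collinear points. Such a set in $PG(3,q)$ has at most $q^2+1$ points, and if it has exactly that many it meets every plane [18, Chapter 16]. Since $S_x$ lies in an affine space, $|S_x|\le q^2$. But by (4) the average of $|S_x|$ over all $x$ is $1+(q^3-1)/q>q^2$.

Let $q=2$. If $y\otimes\psi\in\mathcal S$ with $\psi\ne0$, then $\{\psi=1\}\subseteq\{\varphi_y=1\}$, so $\psi=\varphi_y$. This holds at every centre, so members that differ by a map of rank one have opposite signs. In particular, the $\varphi_y$ are pairwise distinct.

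Take distinct nonzero $y_1,y_2$, put $y_3=y_1+y_2$, and write $\varphi_i=\varphi_{y_i}$. There is a member $A=y_1\otimes\varphi_1+y_2\otimes\psi$ with $\psi\ne0$. It has the sign of $0$, so it has rank two. Since its graph lies in $Z_0$,

- $\varphi_2=1$ on $\{\varphi_1=0,\psi=1\}$, so $\varphi_2\in\{\psi,\psi+\varphi_1\}$;
- $\varphi_3=1$ on $\{\varphi_1=1,\psi=1\}$, so $\varphi_3\in\{\psi,\varphi_1\}$.

Distinctness forces $\varphi_3=\varphi_1+\varphi_2$. Thus $y\mapsto\varphi_y$ is linear, with $\varphi_0=0$.

For any member $A'$, the indicator of $A'x\ne0$ now equals $\varphi_{A'x}(x)$, which is quadratic in $x$. That indicator is a Boolean function of degree $\operatorname{rank}A'$. Hence all members have rank at most two.

For each of the four vectors $y\notin\operatorname{im}A$ there is a member $A+y\otimes\psi_y$ with $\psi_y\ne0$. The rank bound puts $\psi_y$ in $\langle\varphi_1,\psi\rangle$, which has only three nonzero elements. This contradicts distinctness at the centre $A$. □

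**Lemma 11.** *Let $\mathcal S$ be balanced with $0\in\mathcal S$, and let $Q\ne0$ be a quadratic form on $V$ that vanishes on $Z$.*

*(i) We have $Q(x,y)=B(x,y)-g(y)$, where $B$ is bilinear, $g$ is quadratic, and*
$$B(\cdot,y)=g(y)\varphi_y\qquad(y\ne0).\tag{6}$$

*(ii) The zeros of $g$ form a subspace $Y_0$ of codimension $a\in\{1,2\}$, and $a=2$ if $Q$ is irreducible. There is $X_0\subseteq X$ of codimension $a$ such that $AX_0\subseteq Y_0$ for all $A\in\mathcal S$.*

*(iii) If $q\ge3$, then $Q$ is unique up to a scalar.*

**Proof.** (i) The form vanishes on $X$, so it has the stated shape. On the graph of $y\otimes\varphi_y$ we get $\varphi_y(x)\bigl(B(x,y)-g(y)\varphi_y(x)\bigr)=0$. The second factor is linear and vanishes off a hyperplane, so it is zero.

(ii) By (6), the zero set of $g$ is $Y_0=\{y:B(\cdot,y)=0\}$. This subspace is proper because $Q\ne0$. On a complement of $Y_0$ the form $g$ has no nontrivial zero, so $a\le2$ by the Chevalley–Warning theorem. If $a=1$, the equation of $Y_0$ divides $Q$. The subspace $X_0=\{x:B(x,\cdot)=0\}$ has codimension $a$, and for $x\in X_0$ we have $g(Ax)=-Q(x,Ax)=0$.

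(iii) Let $Q'=B'-g'$ also vanish on $Z$. Take $y_0\in Y_0$ and $y_1\notin Y_0$. The function $c\mapsto g(y_1+cy_0)$ is affine and has no zero, so it is constant. By (6), $\varphi_{y_1+cy_0}=\varphi_{y_1}$. Then (6) for $Q'$ shows that $g'(y_1+cy_0)$ is affine in $c$. As $q\ge3$, this gives $g'(y_0)=0$. By symmetry, all nonzero forms vanishing on $Z$ have the same $Y_0$. The form $g(y_1)Q'-g'(y_1)Q$ vanishes at $(0,y_1)$, so it must be zero. □

Below, $\Pr$ is the uniform measure on $V$, and all implied constants are absolute. For $m\ge2$, (4) gives
$$q\Pr(Z)\le\rho+1/q.\tag{7}$$
We use the Cauchy–Schwarz inequality, valid in any probability space, in the form
$$\Pr\Bigl(\bigcup_i E_i\Bigr)\ge\Bigl(\sum_i\Pr(E_i)\Bigr)^2\Big/\sum_{i,j}\Pr(E_i\cap E_j).\tag{8}$$
We also use that two nonzero polynomials of degree at most $e$ in $N\geq2$ variables, with no common factor, have at most $e^2q^{N-2}$ common zeros in $\mathbb F_q^N$ [19, Lemma 2.2]. Thus nonproportional irreducible quadratic forms satisfy
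$$\Pr(Q=Q'=0)\le4/q^2.\tag{9}$$

**Lemma 12.** *There is an absolute constant $K$ with the following property. If $\mathcal S$ is balanced, $m=2$ and $\rho\le2-K/\sqrt q$, then an irreducible quadratic form vanishes on $Z$.*

**Proof.** Since $\rho\ge1$, we have $q\ge K^2$. By taking $K$ large we may assume that $q$ is large. By (7),
$$q\Pr(Z)\le2-(K-1)/\sqrt q\le2.\tag{10}$$

The annihilator of the graph of a member is a line $L$ in the projective space of $V^*$. Let $\mathcal L$ be this family of signed lines, so that $Z=\bigcup_{L\in\mathcal L}L^\perp$. The points of the line attached to $A$ correspond to the hyperplanes $\operatorname{graph}(A)+\langle y\rangle$. Hence *every point of a line of $\mathcal L$ lies on a line of $\mathcal L$ of the opposite sign*.

Each $L^\perp$ has measure $q^{-2}$. For distinct lines, $L^\perp\cap L'^\perp$ has measure $q^{-3}$ if they meet and $q^{-4}$ if they are skew.

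*Step 1: light lines.* If a point $p$ lies on $j$ lines of $\mathcal L$, then by (8) the set $Z$ contains at least a fraction $j/(q+j)$ of $p^\perp$. Call $p$ *heavy* if $j>10q$. Three heavy points would give $q\Pr(Z)\ge30/11-3/q>2$, so there are at most two. Call a line of $\mathcal L$ *light* if it contains no heavy point.

Let $L$ be light, and let $j_p$ be the number of other lines of $\mathcal L$ through $p\in L$. The sets $p^\perp\setminus L^\perp$ are disjoint and have measure $(q-1)/q^2$. Each of the $j_p$ lines covers a fraction $1/q$ of $p^\perp\setminus L^\perp$, and two of them overlap in a fraction at most $1/q^2$. By (8) and (10),
$$\sum_{p\in L}\frac{j_p}{q+j_p}\le\frac{2q}{q-1}\le3.$$
Hence $\sum_p j_p\le33q$. If there are $N$ light lines, (8) now gives $2/q\ge N/(34q^2+N)$. Thus $N=O(q)$.

*Step 2: planes.* Let $\pi$ be a plane, and let $T$ be the set of its points that lie on lines of $\mathcal L$ not contained in $\pi$. We claim that if $|T|=O(q)$, then $\pi$ contains fewer than $q/8$ lines of $\mathcal L$.

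Any $\lfloor\sqrt q\rfloor$ lines of $\pi$ have at most $q/2$ pairwise intersections, so one of them has only $O(\sqrt q)$ points in $T$. Suppose that $\pi$ contains $q/8$ or more lines of $\mathcal L$, and choose such a line among them. Its remaining points give $q-O(\sqrt q)$ lines of the opposite sign in $\pi$. Repeating the argument with these lines gives $q-O(\sqrt q)$ lines of the first sign in $\pi$.

For the lines $L\subset\pi$, the sets $L^\perp\setminus\pi^\perp$ are disjoint and have measure $q^{-2}-q^{-3}$. Hence $q\Pr(Z)\ge2-O(q^{-1/2})$, which contradicts (10) for large $K$.

*Step 3: all lines.* If $p,p'$ are distinct heavy points, every plane through both has $|T|\le N+2$, so Step 2 applies to it. Thus a line of $\mathcal L$ through $p$, other than $pp'$, meets fewer than $q/8$ lines of $\mathcal L$ through $p'$.

Consequently every line of $\mathcal L$ with exactly one heavy point has at least $q/2$ points on light lines. Lines through a heavy point are disjoint outside it, and the light lines contain at most $N(q+1)$ points. Therefore $|\mathcal L|\le C_1q$ for an absolute constant $C_1$. Now Step 2 applies to every plane.

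*Step 4: quadrics.* Put $\gamma=1/(64C_1^2)$. Call a hyperbolic quadric of a projective 3-space *rich* if it contains at least $\gamma q$ lines of $\mathcal L$. Three pairwise skew lines lie on at most one such quadric, so two of these quadrics share at most four lines. Hence there are only $O(1)$ rich quadrics.

Let $\mathcal O$ consist of the lines of $\mathcal L$ on no rich quadric, and suppose that $\mathcal O\ne\emptyset$. A line $L\in\mathcal O$ meets each rich quadric in at most two points. So we can choose at least $q/2$ other lines of $\mathcal O$ through distinct points of $L$. If two of them meet, they are coplanar with $L$. By Step 3, they therefore contain at least $(q/4)^3$ ordered triples of pairwise skew lines.

Summing over $L$, we find a pairwise skew triple with at least $(q/4)^3/|\mathcal O|^2\ge\gamma q$ transversals in $\mathcal O$. Two of these transversals are skew and span a 3-space containing the triple. All the transversals thus lie in a regulus, and hence on a rich quadric. This contradiction shows that every line of $\mathcal L$ lies on a rich quadric.

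Let $S$ be rich. Identify its span with $\mathbb F_q^2\otimes\mathbb F_q^2$, so that $S$ consists of the pure tensors. Each $v\in V$ restricts to a $2\times2$ matrix; let $Q_S(v)$ be its determinant. This form is irreducible. The subspaces of codimension two on which it vanishes are exactly the $L^\perp$ with $L\subset S$. So distinct quadrics give nonproportional forms.

Some line of $\mathcal L$ on $S$ lies on no other rich quadric, and then $q-O(1)$ of its points lie on no other rich quadric. Through these points pass $q-O(1)$ pairwise skew lines of $\mathcal L$ on $S$. By (8),
$$q\Pr(Z\cap\{Q_S=0\})\ge1-O(1/q).$$
By (9), two rich quadrics would contradict (10). Hence one quadric $S$ contains all of $\mathcal L$, and $Q_S$ vanishes on $Z$. □

**Lemma 13.** *There is an absolute constant $C$ with the following property. If $\mathcal S$ is balanced, $m\ge2$ and $\rho\le2-C/\sqrt q$, then an irreducible quadratic form vanishes on $Z$.*

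**Proof.** Let $K'\ge\max(K,12)$ be a large absolute constant, and put
$$\eta=K'/\sqrt q,\qquad \theta_m=2-2\eta+2^{2-m}\eta.$$
We show by induction on $m$ that $\rho\le\theta_m$ suffices. The lemma then holds with $C=2K'$. The hypothesis forces $\eta\le1$, so $q$ is large. The case $m=2$ is Lemma 12.

Let $m\ge3$ and $0\in\mathcal S$. Call a hyperplane $H$ of $Y$ *good* if $\rho(\mathcal S_H)\le\theta_{m-1}$. By (5), the fraction of good hyperplanes is at least $1-\theta_m/\theta_{m-1}\ge2^{1-m}\eta$. So there are at least $\eta(q/2)^{m-1}$ of them. By induction, each good $H$ carries an irreducible form $Q_H=B_H-g_H$ on $X\oplus H$ that vanishes on $Z(\mathcal S_H)$ and satisfies (6).

*Step 1: normalization.* We show that at least $\eta q^2/16-O(q)$ of the forms $Q_H$ can be scaled so as to agree on all pairwise intersections.

First let $m\ge4$. Each $g_H$ is nonzero on at least half of $H$. Hence some $y_0\in Y$ satisfies $y_0\in H$ and $g_H(y_0)\ne0$ for at least
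$$\eta(q/2)^{m-1}/(2q)\ge\eta q^2/16$$
good hyperplanes. Scale these forms so that $g_H(y_0)=1$. They agree by Lemma 11(iii), applied to $\mathcal S_{H\cap H'}$.

Now let $m=3$, and regard the good $H$ as lines of a projective plane. By Lemma 11(ii), each $g_H$ has no nontrivial zero and each $B_H$ has rank two. Choose $x\in X$ such that $b_H=B_H(x,\cdot)\ne0$ for at least half of the good lines, and keep only those lines. At least $\eta q^2/8$ remain. Put $u(y)=\varphi_y(x)$, so that $b_H=g_Hu$ on $H\setminus\{0\}$.

Choose five of the lines, no three concurrent. Take their ten intersection points and one further point on each line. Forms $b$ and $c$ on $Y$ of degrees 2 and 3 have 16 coefficients in all. So we can choose them, not both zero, with $b=cu$ at these 15 points.

If $b=cu$ at five points of a kept line $H$, the binary quartic $bg_H-cb_H$ is zero. Then $b=cu$ on all of $H$. This applies first to the five chosen lines. It then applies to every kept line that avoids the ten intersection points, so we lose only $O(q)$ lines.

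On each remaining line, the irreducibility of $g_H$ gives
$$c|_H=g_H\ell_H,\qquad b|_H=b_H\ell_H$$
for a linear form $\ell_H$, possibly zero. If one of $b,c$ were zero, the other would vanish on more than three lines and be zero too. So both are nonzero.

Each remaining line contains a common zero of $b$ and $c$. If $b,c$ were coprime, Bézout's theorem would allow only $6(q+1)$ such lines, which is too few. Hence $b=hb'$ and $c=hc'$ with $\deg h\geq1$, and so $\deg c'\le2$.

Discard the at most three lines on which $c$ vanishes identically. On the others $b'g_H=c'b_H$, so $c'|_H$ is a nonzero scalar multiple of $g_H$. Scale so that $g_H=c'|_H$. The $g_H$ now agree on intersections, and by (6) so do the $Q_H$.

*Step 2: gluing.* Among the normalized hyperplanes, choose three with independent equations $z_1,z_2,z_3$, and extend these to coordinates on $V$. Every quadratic monomial avoids some $z_i$. So the three compatible forms are restrictions of a single form $Q$ on $V$, which is irreducible because they are.

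Apart from at most $3(q+1)$ exceptions, a normalized hyperplane $H$ has the property that $z_1,z_2,z_3$ restrict to nonzero, pairwise nonproportional forms on it. Each of them divides the quadratic form $Q|_{X\oplus H}-Q_H$, which is therefore zero. Thus $Q$ restricts to $Q_H$ for at least $\eta q^2/32$ hyperplanes.

By (8), these hyperplanes contain all but a fraction $\delta=64/(\eta q)$ of the nonzero vectors of $Y$. For such a vector $y$, (6) gives $Q(x,y)=g_H(y)(\varphi_y(x)-1)$. Hence $Q$ vanishes on the graph of $0$, and on a subset of $Z_0$ of measure at least $(1-\delta)/q$.

*Step 3: uniqueness.* Repeat the construction at every centre $A\in\mathcal S$. We obtain irreducible forms $Q_A$, each vanishing on the graph of $A$ and on a subset of $Z$ of measure at least $(1-\delta)/q$. If two of them were nonproportional, (7) and (9) would give
$$2-2\delta-4/q\le q\Pr(Z)\le2-\eta+1/q.$$
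This implies $K'^2=\eta^2q\le133$, which is false. So all the $Q_A$ are proportional, and each vanishes on $Z$. □

## 4 The construction

In this section we determine the spark of the inclusion matrix and compare it with the construction of Liu and Jie.

**Definition 14.** *Given integers $1\le d<n\le l$, let $\Psi$ be the binary matrix whose rows and columns are indexed by the subspaces of $\mathbb F_q^{(n+l)}$ of type $(d,0)$ and of type $(n,0)$, respectively. An entry is $1$ exactly when the row subspace is contained in the column subspace.*

By Section 2, $\Psi$ is an $s\times t$ matrix with constant column weight $\omega$, where
$$s=q^{dl}\begin{bmatrix}n\\d\end{bmatrix}_q,\qquad t=q^{nl},\qquad \omega=\begin{bmatrix}n\\d\end{bmatrix}_q.\tag{11}$$
The common rows of two columns $A,A'\in\operatorname{Hom}(X,E)$ correspond to the $d$-dimensional subspaces of $\ker(A-A')$. Hence $\mu(\Psi)=(q^{n-d}-1)/(q^n-1)<q^{-d}$.

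**Theorem 15.** *The matrix $\Psi$ has spark $\sigma_q(d+1)$. Moreover, with the absolute constant $C$ of Lemma 13, the following hold.*

*(i) For every prime power $q\ge C^2$ and every $r\ge1$,*
$$\Bigl(2-\frac C{\sqrt q}\Bigr)^{\lceil r/2\rceil}q^{r(r-1)/2}\le\sigma_q(r)\le\Bigl(2+\frac2q\Bigr)^{\lceil r/2\rceil}q^{r(r-1)/2}.$$
*The upper bound holds for all $q$.*

*(ii) For every prime power $q$ and every $r\ge2$,*
$$\sigma_q(r)\ge\Bigl(1+\frac1{2q^6}\Bigr)^{r-2}w_q(r).$$

**Proof.** The kernel of $\Psi$ consists of the functions on $\operatorname{Hom}(X,E)$ described in Lemma 4. So the spark is $\sigma(d+1)$ by Lemma 6(ii).

(i) Let $r\ge2$. Lemma 7 with $a=2$ gives
$$\sigma(r)\le2(q+1)q^{2r-4}\sigma(r-2).$$
For the lower bound, let $f$ be a nonzero null function of minimum support, translated so that $f(0)\ne0$. Put $\rho=\rho(\operatorname{supp}f)$.

If $\rho>2-C/\sqrt q$, two applications of Lemma 9 give
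$$\sigma(r)\ge\rho\,q^{r-1}\sigma(r-1)\ge(2-C/\sqrt q)\,q^{2r-3}\sigma(r-2).$$
Otherwise, Lemmas 13 and 11(ii) show that $f$ is supported on a set $\mathcal T$ as in Lemma 7, with $a=2$. Then
$$\sigma(r)\ge q^{2r-4}\sigma(2)\sigma(r-2)\ge2q^{2r-3}\sigma(r-2).$$
Both bounds in (i) now follow by induction from $\sigma(0)=1$ and $\sigma(1)=2$.

(ii) We know that $\sigma(2)=w_q(2)$. For $r\ge3$, Lemmas 9 and 10 give
$$\frac{\sigma(r)}{\sigma(r-1)}\ge1+(1+q^{-6})q^{r-1}\ge\Bigl(1+\frac1{2q^6}\Bigr)(1+q^{r-1}).$$
Induction completes the proof. □

**Corollary 16.** *Let $1\le D\le D'$. In the bilinear forms graph on the $D\times D'$ matrices over $\mathbb F_q$, the minimum support of an eigenfunction for the least eigenvalue is $\sigma_q(D)$. For fixed $D$ and $q\to\infty$, it is $(2^{\lceil D/2\rceil}+o(1))\,q^{D(D-1)/2}$.*

**Proof.** Each character $\chi(\operatorname{tr}\xi A)$ is an eigenfunction, and its eigenvalue is a strictly decreasing function of $\operatorname{rank}\xi$ [20, Section 9.5]. Apply Lemma 6(ii) with $d=D-1$, and then Theorem 15(i). □

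Next we recall the construction of [1, Definition 8] in its basic case, where the distinguished subspace $E$ of that paper is zero. Fix a subspace $W$ of codimension $d$ in $V=\mathbb F_q^{n+l}$. The rows of $\Phi_0$ are the $d$-dimensional subspaces $U$ with $U+W=V$. Its columns are the $n$-dimensional subspaces with the same property, and its entries record inclusion. The range of parameters in [1] is again $d<n\le l$, and [1] gives
$$s'=q^{d(n+l-d)},\quad t'=q^{dl}\begin{bmatrix}n+l-d\\n-d\end{bmatrix}_q,\quad\omega'=q^{d(n-d)},\quad\mu(\Phi_0)=q^{-d}.\tag{12}$$

**Theorem 17.** *Let $1\le d<n\le l$. The matrices $\Psi$ and $\Phi_0$ have the same density $\omega/s=\omega'/s'=q^{-dl}$. The ratios $s/s'$ and $t'/t$ lie in $[1,4)$ and are $1+O(1/q)$. However,*
$$\operatorname{spark}(\Phi_0)=2q^d,\qquad \operatorname{spark}(\Psi)=\sigma_q(d+1)\ge2q^{d(d+1)/2}.$$

**Proof.** The statements on size and density follow from (11), (12) and
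$$1\le q^{-j(i-j)}\begin{bmatrix}i\\j\end{bmatrix}_q\le\prod_{e\ge1}(1-q^{-e})^{-1}<4.$$
The statement on $\operatorname{spark}(\Psi)$ follows from Theorem 15. Lemma 3 gives $\operatorname{spark}(\Phi_0)\ge2q^d$.

For the reverse inequality, take an $(n+1)$-dimensional subspace $M$ with $M+W=V$, and distinct hyperplanes $S,S'$ of $M\cap W$. Exactly $q^d$ columns $U\subset M$ have $U\cap W=S$. Every row contained in $M$ lies in exactly one of them, and the other rows lie in none. The same holds for $S'$. So two disjoint sets of $q^d$ columns have the same sum. □

**Example 18.** *Let $d=2$ and $n=l=3$. Both matrices have $(1+O(1/q))q^8$ rows and $(1+O(1/q))q^9$ columns. With $\Phi_0$, problem (1) recovers all $k$-sparse signals exactly when $k<q^2$. With $\Psi$, the limit is $(2+O(q^{-1/2}))q^3$.*

We close with a comparison against the matrix of inclusions between all $d$-dimensional and all $n$-dimensional subspaces of $\mathbb F_q^{n+l}$. Krotov's minimum trades [10] show that its spark is at most $w_q(d+1)$. The matrix $\Psi$ is obtained from it by deleting a fraction $O(1/q)$ of the columns, together with the rows that become zero. By Theorem 15, for fixed $d$ and $q\to\infty$ this deletion multiplies the spark by at least $2^{\lfloor d/2\rfloor}-o(1)$.

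Our results concern the exact limit of (1), and we claim no corresponding guarantee for a greedy or convex algorithm. For fixed $q$, Theorem 15 places the exponential growth rate of $\sigma_q(r)/w_q(r)$ between $1+\frac1{2q^6}$ and $\sqrt{2+2/q}$. It shows that this rate tends to $\sqrt2$ as $q\to\infty$. The exact rate for a fixed $q$ remains open.
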